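# A DIRECT PROOF OF HURWICZ'S SADDLE-POINT THEOREM

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Hurwicz [7] carried the multiplier theory of Kuhn and Tucker [9] and Slater [15] over to linear topological spaces. His saddle-point theorem ([7], Theorem V.3.1) concerns a concave vector objective and a concave constraint. Both ordering cones have interior points, the cone ordering the objective is not the whole space, and some point satisfies the constraint strictly (Slater's condition). The theorem asserts that every maximal point then belongs to a saddle-point of the Lagrangian, with a non-null weight on the objective.

This note proves that theorem, under the same hypotheses, from Zorn's lemma and the least upper bound property of the reals. No separation, extension or minimax theorem is quoted. The multipliers are assigned one dimension at a time, and the whole argument is about as long as a proof of the Hahn–Banach theorem alone.

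II fixes the terminology and III contains the proof. Hurwicz also has multiplier theorems for linear and for differentiable programs, in which closedness and regularity assumptions take the place of interior points. They are proved in IV, so that all the existence theorems of his Section V.3 are covered. The linear one is proved for locally convex spaces. An example in IV.4 shows that it fails without this assumption, part of which the printed statement omits.

**I.2.** The proof has an economic reading. Take a bundle of desirables as the unit of account, and call a partial list of prices acceptable if no attainable change of plan involving only priced goods shows a profit. The efficiency of the given plan makes the list containing the unit alone acceptable.

Now bring in one more good. Plans that use it up put lower bounds on its price, and plans that release it put upper bounds. By concavity, a plan of each kind can be mixed so that the new good cancels, and hence no lower bound exceeds an upper bound. By Slater's condition, plans of both kinds exist. The good can therefore be priced, and the process continues until the list is complete.

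**I.3.** The short proofs known to the writer follow one of two routes.

1. *Separation.* This is the route of [7], where a simplification is credited to Uzawa, and of textbooks such as [10]. One first proves a supporting hyperplane theorem, usually by combining the Hahn–Banach theorem with the gauge of a convex body. One then checks that a certain set is convex, has an interior, and has a given point on its boundary. After separating, one determines the signs of the multipliers. A last argument, by contradiction, shows that the weight on the objective is not null.

2. *Sublinear functionals.* One proves the Hahn–Banach theorem, strengthens it to the Mazur–Orlicz theorem or to Simons's Hahn–Banach–Lagrange theorem [14], and applies the result to a sublinear functional describing the constraint. See [14] and [11] for real objectives. In [11] a null weight is again excluded by a separate argument.

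The following comments indicate what is gained here and what is borrowed.

(a) Each route has a transfinite argument, followed by a translation of its conclusion into multipliers. In III the transfinite argument acts on the multipliers themselves. There is no set to separate, no gauge and no sublinear functional. The weight on the objective is normalized at the outset, so the null case never arises. Maximality, concavity and Slater's condition each account for one short step.

(b) The claim of simplicity compares complete proofs. A reader who takes the separation theorem for granted will find the usual deduction comparable in length to the whole of ours. That theorem, however, contains the difficulty: III.3 recovers the Hahn–Banach theorem from Hurwicz's in a few lines. Equivalences of this kind are studied by Nehse [12].

(c) Choosing a new value between a supremum and an infimum is the classical device of Helly [6], M. Riesz [13], Hahn and Banach. Steps (b) and (c) of our proof are that device, and the contribution lies only in applying it directly to the program. Borwein [3] treats multiplier and sandwich theorems together for convex relations. The picture of prices extended from a subspace is familiar from Kreps [8].

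(d) The closest proof in spirit is that of Basu, Martin and Ryan [2]. They obtain Slater's theorem without separation, for a real objective and finitely many constraints in $R^n$, by combining inequalities in pairs. They do so through a theory of Fourier–Motzkin elimination and duality for semi-infinite linear programs. No such theory is needed below, because concavity returns each combined pair to the original system.

(e) The method of IV is the standard closed-cone argument (cf. [7], [4], [1]) in a compressed form. No new idea is claimed for it.

## II. Notation and Terminology

**II.1.** All scalars are real. A linear topological space need not be Hausdorff or locally convex. A *convex cone* is a non-empty set closed under addition and under multiplication by non-negative scalars; it need not be closed or pointed.

The spaces $\mathscr Y$ and $\mathscr Z$ are ordered by convex cones $P_y$ and $P_z$, so that $z'\geqq z''$ means $z'-z''\in P_z$. A starred letter such as $z^*$ denotes a continuous linear functional, and $z^*\geqq0$ means that it is non-negative on the ordering cone. A function $f$ on a convex set is *concave* if

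$$\theta f(x)+(1-\theta)f(x')\leqq f(\theta x+(1-\theta)x')\qquad(0<\theta<1).$$

**II.2.** Let $f:X\to\mathscr Y$ and $g:X\to\mathscr Z$. A point $x\in X$ is *feasible* if $g(x)\geqq0$. A feasible $x_0$ is *maximal* if every feasible $x$ with $f(x)\geqq f(x_0)$ also has $f(x_0)\geqq f(x)$.

Given $y_0^*$, the *Lagrangian* is $\Phi(x,z^*)=y_0^*[f(x)]+z^*[g(x)]$. A pair $x_0\in X$, $z_0^*\geqq0$ is a *saddle-point* if

$$\Phi(x,z_0^*)\leqq\Phi(x_0,z_0^*)\leqq\Phi(x_0,z^*)\qquad\text{for all }x\in X,\ z^*\geqq0.\tag{1}$$

When $x_0$ is feasible and $z_0^*\geqq0$, it is enough to verify

$$y_0^*[f(x)]+z_0^*[g(x)]\leqq y_0^*[f(x_0)]\qquad\text{for all }x\in X.\tag{2}$$

Indeed, (2) at $x=x_0$ forces $z_0^*[g(x_0)]=0$. Then (2) is the left half of (1), and the right half reads $0\leqq z^*[g(x_0)]$.

## III. The Saddle-Point Theorem for Concave Programs

**III.1.** THEOREM III.1 ([7], Theorem V.3.1).

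A. *Let $X$ be a convex subset of a linear space, and let $\mathscr Y,\mathscr Z$ be linear topological spaces ordered by convex cones $P_y,P_z$. Suppose that $P_y\ne\mathscr Y$ and that $e$ is an interior point of $P_y$. Let $f:X\to\mathscr Y$ and $g:X\to\mathscr Z$ be concave, with $g(x_*)$ interior to $P_z$ for some $x_*\in X$. Let $x_0$ be maximal.*

B. *Then there are continuous linear functionals $y_0^*\geqq0$ and $z_0^*\geqq0$, with $y_0^*(e)=1$, for which* (1) *holds.*

PROOF. Order $\mathscr W=\mathscr Y\times\mathscr Z$ by $P=P_y\times P_z$, and put

$$h(x)=(f(x)-f(x_0),\ g(x)),\qquad u=(e,0).$$

For each $y$, the point $y+ne=n(e+y/n)$ is interior to $P_y$ when $n$ is large. Hence $-e\notin P_y$, since otherwise every $y$ would lie in $P_y$. Also, we may fix $n$ so that $w_*=h(x_*)+nu$ is interior to $P$.

A *price list* is a linear functional $p$, defined on a linear subspace $M$ of $\mathscr W$ containing $u$, such that $p(u)=1$ and

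$$p(m)\leqq0\quad\text{whenever }m\in M\text{ and }m\leqq h(x)\text{ for some }x\in X.\tag{3}$$

(a) *The functional $p(tu)=t$ is a price list.* Suppose $tu\leqq h(x)$ with $t>0$. Then $x$ is feasible and $f(x)-f(x_0)\geqq te\geqq0$. Maximality gives $0\geqq te$, contrary to $-e\notin P_y$.

(b) *A price list on $M$ can be extended to any $v\notin M$.* Put $p(m+rv)=p(m)+rc$. Condition (3) persists provided that, for all $s,t>0$, $m,m'\in M$ and $x,x'\in X$,

$$\begin{aligned}c&\geqq p(m)/s&&\text{whenever}\quad m-sv\leqq h(x),\\ c&\leqq-p(m')/t&&\text{whenever}\quad m'+tv\leqq h(x').\end{aligned}\tag{4}$$

Bounds of both kinds occur: for small $s>0$ we have $w_*\pm sv\in P$, that is, $-nu\mp sv\leqq h(x_*)$. Given one bound of each kind, concavity yields

$$\frac{tm+sm'}{s+t}\leqq\frac{t\,h(x)+s\,h(x')}{s+t}\leqq h\!\left(\frac{tx+sx'}{s+t}\right).$$

By (3), $t\,p(m)+s\,p(m')\leqq0$, or $p(m)/s\leqq-p(m')/t$. Thus the supremum of the lower bounds is finite and serves as $c$.

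(c) *There is a price list on all of $\mathscr W$.* Order the price lists by extension. The union of a non-empty chain is a price list, so (a) and Zorn's lemma give a maximal one, $p$. By (b), its domain is $\mathscr W$.

(d) *This price list is the pair of multipliers.* If $m\leqq0$, then $m\leqq h(x_0)$ and so $p(m)\leqq0$. Hence $p$ is non-negative on $P$. If $N$ is a symmetric neighborhood of the origin with $w_*+N\subseteq P$, it follows that $|p|\leqq p(w_*)$ on $N$, so $p$ is continuous. Write $p(y,z)=y_0^*(y)+z_0^*(z)$. Then $y_0^*(e)=p(u)=1$, and (3) with $m=h(x)$ is (2). ∎

**III.2.** If $\mathscr Y$ and $\mathscr Z$ are finite-dimensional, Zorn's lemma is not needed. One applies (b) exactly $\dim\mathscr Y+\dim\mathscr Z-1$ times, and (4) gives the interval from which each successive price may be drawn.

**III.3.** Take $X$ to be a single point, with $f=0$, $\mathscr Z$ the reals, and $g=1$. The theorem then says:

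(5) *If a convex cone $Q$ in a linear topological space is not the whole space and has an interior point $e$, some continuous linear functional is non-negative on $Q$ and equals $1$ at $e$.*

This contains the Hahn–Banach theorem in the form that every sublinear functional $q$ on a linear space $E$ dominates a linear one. To see this, give $E\times R$ the semi-norm $\max(q(w),q(-w))+|t|$, and take $Q=\{(w,t):t\geqq q(w)\}$ and $e=(0,1)$. The resulting functional has the form $t-\ell(w)$, and $\ell\leqq q$.

It also supplies the one separation property needed in IV.

COROLLARY III.1. *Let $K$ be a closed convex cone in a locally convex space, and let $w\notin K$. Then some continuous linear functional is non-negative on $K$ and negative at $w$.*

PROOF. Let $V$ be an open convex neighborhood of $w$ disjoint from $K$, and put

$$Q=\{k-\lambda v:\ k\in K,\ \lambda\geqq0,\ v\in V\}.$$

This convex cone contains $K$ and $-V$, so $-w$ is an interior point of it. It omits $w$, since $w=k-\lambda v$ would put $(w+\lambda v)/(1+\lambda)$ in both $V$ and $K$. Apply (5) with $e=-w$. ∎

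## IV. Linear and Differentiable Programs

**IV.1.** In IV.1–IV.3 the spaces $\mathscr X$ and $\mathscr Z$ are locally convex, $P_x$ and $P_z$ are closed convex cones in them, and $X=P_x$. No interior points are assumed.

A set $D$ of continuous linear functionals is *regularly convex* if, for each continuous linear functional $d_0\notin D$, there is a point $w$ with $\sup_{d\in D}d(w)<d_0(w)$. When $D$ is a cone this supremum is $0$. Replacing $w$ by $-w$, we then have a point at which $d_0$ is negative and every member of $D$ is non-negative.

For a continuous linear $U:\mathscr X\to\mathscr Z$ and $a\in\mathscr Z$, let $D(U,a)$ be the cone of all functionals on $R\times\mathscr X$ of the form

$$(\rho,x)\mapsto\tau\rho+x^*(x)+z^*(Ux-\rho a),\qquad\tau\geqq0,\ x^*\geqq0,\ z^*\geqq0.\tag{6}$$

This is the set called $W_T^*$ in [7].

**IV.2.** *The linear case.*

THEOREM IV.1 ([7], Theorem V.3.2).

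A. *In the setting of* IV.1, *let $f(x)=\varphi(x)+\nu$ and $g(x)=Ux-a$, where $\varphi$ is a continuous linear functional and $\nu$ is real. Suppose $D(U,a)$ is regularly convex.*

B. *Then a point $x_0\geqq0$ is maximal if and only if* (1) *holds with $y_0^*=1$ and some $z_0^*\geqq0$.*

PROOF. Let $x_0$ be maximal, and put $d_0(\rho,x)=\rho\varphi(x_0)-\varphi(x)$. Suppose $d_0\notin D(U,a)$. Then at some point $(\rho,x)$ every functional (6) is non-negative, while $\varphi(x)>\rho\varphi(x_0)$. Taking the three terms of (6) separately and using Corollary III.1, we get $\rho\geqq0$, $x\geqq0$ and $Ux\geqq\rho a$. Hence

$$x'=\frac{x_0+x}{1+\rho}$$

is feasible and has $\varphi(x')>\varphi(x_0)$, a contradiction.

So $d_0$ has the form (6), say with $z^*=z_0^*$. Setting $\rho=1$ gives

$$\varphi(x)+z_0^*(Ux-a)\leqq\varphi(x_0)\qquad\text{for all }x\geqq0,\tag{7}$$

which is (2).

For the converse we repeat the argument of [7]. Substituting $z_0^*+z^*$ for $z^*$ in (1) gives $z^*[g(x_0)]\geqq0$ for all $z^*\geqq0$, so $x_0$ is feasible by Corollary III.1. For any feasible $x$ we then have $f(x)\leqq\Phi(x,z_0^*)\leqq\Phi(x_0,0)=f(x_0)$. ∎

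**IV.3.** *The differentiable case.* Let the spaces now be Banach spaces, and let $f$ and $g$ be Fréchet differentiable on $\mathscr X$. Four definitions are taken from [7].

1. The function $g$ is *regular* at $x_0$ if, for each $\xi\neq0$ with $x_0+\xi\geqq0$ and $g(x_0)+g'(x_0)\xi\geqq0$, there is a differentiable arc $\Psi$ of feasible points, defined on $[0,1]$, with $\Psi(0)=x_0$ and $\Psi'(0)$ a positive multiple of $\xi$.

2. A functional is *strictly positive* on a convex cone $K$ if it is non-negative on $K$ and positive on $K\setminus(-K)$.

3. Let $K_0$ be the smallest closed convex cone containing $-P_y$ and all $f(x)-f(x_0)$ with $x$ feasible. A maximal $x_0$ is *properly maximal* if $K_0$ does not meet $P_y\setminus(-P_y)$.

4. Write $\Lambda=y_0^*f'(x_0)+z_0^*g'(x_0)$. The pair $x_0\geqq0$, $z_0^*\geqq0$ is a *quasi-saddle-point* if, for all $x\geqq0$ and $z^*\geqq0$,

$$\Lambda(x-x_0)\leqq0,\quad\Lambda(x_0)=0,\quad(z^*-z_0^*)[g(x_0)]\geqq0,\quad z_0^*[g(x_0)]=0.\tag{8}$$

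THEOREM IV.2 ([7], Theorems V.3.3.1–V.3.3.5).

A. *In the setting just described, let $g$ be regular at $x_0$. Let $D(U,a)$ be regularly convex for $U=g'(x_0)$ and $a=Ux_0-g(x_0)$. Assume one of the following:*

(i) *$f$ is real-valued and $x_0$ is maximal;*

(ii) *$x_0$ is properly maximal, and every closed convex cone in $\mathscr Y$ admits a strictly positive continuous linear functional. The latter holds, in particular, when $\mathscr Y$ is separable.*

B. *Then* (8) *holds for some $z_0^*\geqq0$ and some $y_0^*$ strictly positive on $P_y$, with $y_0^*=1$ in case* (i). *If $f$ and $g$ are also concave, then* (1) *holds.*

PROOF. In case (ii), choose $y_0^*$ so that $-y_0^*$ is strictly positive on $K_0$. Then $y_0^*\geqq0$. If $y\in P_y\setminus(-P_y)$, then $-y\in K_0$ and $y\notin K_0$, so $y_0^*(y)>0$. In either case, therefore, $y_0^*$ is strictly positive and $x_0$ maximizes $y_0^*f$ over the feasible points. Put $\varphi=y_0^*f'(x_0)$.

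Observe that $Ux-a=g(x_0)+g'(x_0)(x-x_0)$. If $x\geqq0$, $Ux\geqq a$ and $x\ne x_0$, regularity provides an arc $\Psi$ for $\xi=x-x_0$. The function $y_0^*[f(\Psi(t))]$ is greatest at $t=0$, so the chain rule gives $\varphi(x-x_0)\leqq0$. Thus $x_0$ maximizes $\varphi$ subject to $x\geqq0$ and $Ux\geqq a$. Inequality (7) applies, and reads

$$\Lambda(x-x_0)+z_0^*[g(x_0)]\leqq0\qquad\text{for all }x\geqq0.$$

The choice $x=x_0$ gives $z_0^*[g(x_0)]=0$. The choices $x=0$ and $x=2x_0$ then give $\Lambda(x_0)=0$, and the rest of (8) is immediate.

If $f$ and $g$ are concave, so is $\Phi(\cdot,z_0^*)$. Hence $\Phi(x,z_0^*)-\Phi(x_0,z_0^*)\leqq\Lambda(x-x_0)\leqq0$ for $x\geqq0$, which is (2).

Finally, let $K$ be a closed convex cone in a separable $\mathscr Y$. For each $y\in K\setminus(-K)$, Corollary III.1 applied to $-y$ gives a functional of norm one that is non-negative on $K$ and positive in a neighborhood of $y$. By Lindelöf's property, countably many of these neighborhoods cover $K\setminus(-K)$. If $y_1^*,y_2^*,\dots$ are the corresponding functionals, then $\sum_j2^{-j}y_j^*$ is strictly positive on $K$, an empty sum being zero. ∎

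Outside its last paragraph, this proof needs only a continuous linear differential that obeys the chain rule and agrees with the directional derivative. It therefore also covers the extension to locally convex spaces in [7], V.3.3.8.

**IV.4.** *The role of local convexity.* The printed statement of Theorem V.3.2 in [7] asks only that $\mathscr X$ be a linear topological space. Its proof rests on Part IV of that paper, where all spaces are assumed locally convex. The following example shows that the assumption cannot be dropped.

Let $\mathscr X=R^2\times L^{1/2}[0,1]$, with points $(b,c,\omega)$. By Day's theorem [5], $L^{1/2}[0,1]$ has no non-null continuous linear functional. Fix $\omega_0\neq0$ in it, and put

$$P_x=\{(b,c,\alpha\omega_0):\ \alpha\geqq0,\ b\geqq0,\ \alpha b\geqq c^2\}.$$

This is a closed convex cone in a three-dimensional subspace, and so it is closed in the Hausdorff space $\mathscr X$.

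Maximize $c$ over $P_x$ subject to $-b\geqq0$. Feasibility forces $b=c=0$, so the origin is maximal. The continuous linear functionals that are non-negative on $P_x$ are the non-negative multiples of $b$. Hence $D(U,0)$ consists of the functionals $\tau\rho+\mu b$ with $\tau\geqq0$ and $\mu$ real.

This set is regularly convex. A functional $\tau\rho+\mu b+\gamma c$ outside it has $\tau<0$ or $\gamma\ne0$, and is separated from it by $(\rho,b,c)=(-1,0,0)$ or $(0,0,\gamma)$ respectively.

A saddle-point would require a number $z_0^*\geqq0$ with $c-z_0^*b\leqq0$ throughout $P_x$. This fails at $b=1$, $c=z_0^*+1$, $\alpha=c^2$.
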